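# A Uniform-Grid Algorithm for Stochastic Control with Risk Constraints of Finite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes with a finite horizon, deterministic history-dependent policies, and one dynamic, time-consistent risk constraint. Chow and Pavone gave a grid algorithm whose work is exponential in the number of states, and stated a uniform error bound linear in the step size. That bound fails for their algorithm. We obtain such a bound, with exactly feasible policies, using work polynomial in the number of states for fixed horizon and step size. The result holds for every law-invariant coherent one-step risk measure of *finite type*. This class contains conditional value at risk (CVaR), expectiles, and mean-semideviations of integer order. Jointly in all problem parameters, the work is quasi-polynomial if the measure is also quasi-concave in the law, and polynomial for a fixed finite CVaR mixture or an expectile. For every measure of finite type, polynomial work gives a linear $L^1$ error bound. Work counts arithmetic operations and evaluations of the risk measure. Unless P = NP, the last result extends neither to the uniform norm nor, in its pointwise form, to all law-invariant coherent measures.

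## I. Introduction

A controller must often keep an expected cost low while holding a second cost to an acceptable level of risk. Composing one-step risk measures makes the assessment of risk consistent over time [3]. Chow and Pavone [2] derived a Bellman equation for the resulting problem, in which the remaining risk threshold is an additional, continuous state. In [1] they placed this threshold on a grid of step $\Delta$ and stated that the value functions have uniform error $O(\Delta)$. Two difficulties remain. The value functions are discontinuous, and the stated bound is false (Section II-D). Moreover, every Bellman update assigns a grid point to each successor state, so the number of actions is exponential in the number of states.

The aim of this paper is to resolve both difficulties for a broad class of risk measures. The closest earlier work is by McMahan [4], who discretizes the objective instead of the constraint and thereby keeps exact feasibility. His scheme is polynomial when the one-step map is a monotone scalar recursion over the successors, as expectation and maximum are. Already CVaR is not of this form (Section II-E). His later work [5] treats several recursively computable constraints, such as expectation, almost-sure and chance constraints, with a small violation. For nested coherent constraints, Ahmadi et al. [6] use a Lagrangian formulation that leads to nonconvex programs. Ren, Ni and Kamgarpour [7] treat static spectral constraints. Alemán Espinosa, Ibrahimpur and Swamy [8] give approximation schemes for 0–1 knapsack under a symmetric norm constraint. This resembles a single Bellman update with equally likely successors, each having two options, one of zero risk.

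Our approach keeps the cost grid of [4] and replaces the exponential action set by a small subset that approximately dominates it. We construct such subsets whenever an upper bound on the risk is certified by boundedly many partial moments, a property we call finite type. The contribution is threefold.

First, for every law-invariant coherent measure of finite type and stage costs in $[0,1]$, we obtain uniform error $2N\Delta$ over a horizon $N$. The work is polynomial in the number of states, with a degree that depends only on the measure, times a function of $N/\Delta$. It is quasi-polynomial overall for quasi-concave measures, and polynomial for fixed finite CVaR mixtures and expectiles.

Second, for every measure of finite type, polynomial work suffices to compete with all policies that have slack $N\Delta$ in the constraint. This gives $L^1$ error $3N^2\Delta$. To our knowledge, no polynomial guarantee of either kind was known for nested CVaR or mean-semideviation constraints.

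Third, we show that restrictions of this kind are necessary unless P = NP. In particular, a finite maximum of rational CVaR mixtures admits a fully polynomial uniform approximation exactly when it equals one of the mixtures.

Section II gives the background and defines finite type. Section III presents the algorithm and proves the error bounds. Section IV proves the hardness results, and Section V concludes.

## II. Preliminaries

### A. Notation

A *law* is a finitely supported probability measure on $\mathbb R$. We write $\delta_z$ for the unit mass at $z$, and $z_+=\max\{z,0\}$. *Work* means the number of arithmetic operations, comparisons, and evaluations of the one-step risk measure. This measure is fixed, and constant factors may depend on it.

### B. Markov decision processes

The state space $S$ and control space $U$ are finite. At state $x$, the admissible controls form a nonempty set $U(x)$, and $Q(\cdot\mid x,u)$ is the transition law. The stage costs are $c(x,u)$ for the objective and $d(x,u)$ for the constraint. As in [1], policies are deterministic and may depend on the history.

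### C. Dynamic, time-consistent risk measures

Let $\rho$ be a law-invariant coherent risk measure on $L^\infty[0,1]$. Thus $\rho$ is monotone, convex and positively homogeneous, satisfies $\rho(Z+t)=\rho(Z)+t$, and depends only on the distribution of $Z$. We write $\rho(\mu)$ when $Z$ has law $\mu$. Moving mass of $\mu$ to the left cannot increase $\rho(\mu)$.

Suppose a policy $\pi$, started at state $x$ and time $k<N$, uses control $u$ and then follows $\pi_i$ from successor $i$. With $p_i=Q(i\mid x,u)$, its cost and risk are
$$
J_k^\pi(x)=c(x,u)+\sum_i p_iJ_{k+1}^{\pi_i}(i),\qquad
R_k^\pi(x)=d(x,u)+\rho\Big(\sum_i p_i\,\delta_{R_{k+1}^{\pi_i}(i)}\Big).
$$
Both vanish at time $N$. By shifting and scaling we assume that $c$ and $d$ take values in $[0,1]$.

### D. Stochastic optimal control with risk constraints

The value functions are
$$
V_k(x,r)=\min\{J_k^\pi(x):R_k^\pi(x)\le r\}.
$$
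They are finite for $r\ge\underline R_k(x):=\min_\pi R_k^\pi(x)$ and equal $\infty$ otherwise.

The approximation $V_k^D$ of [1] rounds $r$ down to a grid. Theorem III.8 of [1] asserts $\|V_k^D-V_k\|_\infty\le C\Delta$, with $C$ independent of $\Delta$. Consider one state and three controls, with $(c,d)$ equal to $(1,0)$, $(0,\frac13)$ and $(0,1)$. The Lipschitz assumptions of [1] hold because the control set is finite. The function $V_{N-1}(x,\cdot)$ equals $1$ on $[0,\frac13)$ and $0$ on $[\frac13,1]$. Hence, for every $\Delta=2^{-j}$,
$$
V_{N-1}^D(x,\tfrac13)-V_{N-1}(x,\tfrac13)=1 .
$$
This contradicts that theorem, as well as the Lipschitz continuity in $r$ on which its proof rests.

### E. Representation theorems and finite type

For $\alpha\in(0,1]$, the mean of the upper $\alpha$-fraction of $\mu$ is [11]
$$
\mathrm{CVaR}_\alpha(\mu)=\min_t\Big\{t+\alpha^{-1}\int(z-t)_+\,d\mu\Big\}. \tag{1}
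$$
The minimum is attained at an atom of $\mu$. A *CVaR mixture* is a finite convex combination of these measures. By Kusuoka's theorem [9], [10], every law-invariant coherent $\rho$ equals $\sup_{\lambda\in\Lambda}\int\mathrm{CVaR}_\alpha\,d\lambda(\alpha)$ for some set $\Lambda$ of probability measures on $(0,1]$.

**Lemma II.1.** If $\mu,\nu$ are laws on $[0,\infty)$ and $\mu\le(1+\beta)\nu$ as measures, then $\rho(\mu)\le(1+\beta)\rho(\nu)$.

*Proof.* For $\mathrm{CVaR}_\alpha$, take a minimizer $t\ge0$ for $\nu$ in (1) and use it for $\mu$. Then integrate over $\alpha$ and take the supremum over $\Lambda$. ∎

**Definition II.2.** The measure $\rho$ has *type $m$* if, for every law $\mu$, there is a partition of $\mathbb R$ into at most $m$ intervals such that $\rho(\nu)\le\rho(\mu)$ for every law $\nu$ satisfying
$$
\int_I z^l\,d\nu=\int_I z^l\,d\mu\qquad\text{for each interval } I \text{ of the partition and } l=0,\dots,m.
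$$
It has *finite type* if it has type $m$ for some $m$. It is *quasi-concave* if $\rho(\lambda\mu+(1-\lambda)\nu)\ge\min\{\rho(\mu),\rho(\nu)\}$ for all laws $\mu,\nu$ and all $\lambda\in[0,1]$.

The partition may depend on $\mu$ arbitrarily, and the algorithm does not need to know it. In the following examples $q$ is a positive integer.

1. CVaR and the higher-moment measures $\min_t\{t+\gamma\|(Z-t)_+\|_q\}$, $\gamma>1$, have finite type: cut $\mathbb R$ at a minimizer $t$. As minima of concave functions of the law, they are concave in the law.
2. The mean-semideviation $\mathbb EZ+\kappa\|(Z-\mathbb EZ)_+\|_q$, $\kappa\in[0,1]$, has finite type: cut at the mean. The numerical example of [1] has $q=2$ and $\kappa=0.2$.
3. For $\tau\in[\frac12,1)$, the expectile is the zero of the strictly decreasing function $b\mapsto\tau\mathbb E(Z-b)_+-(1-\tau)\mathbb E(b-Z)_+$. It has finite type: cut at the zero. It is quasi-concave, since $\rho(\mu)\ge b$ is a linear inequality in $\mu$.
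4. Finite maxima and finite convex combinations preserve finite type: take a common refinement of the partitions.

These measures need not be recursive over the successors in the sense of [4]. In a monotone scalar recursion, the value at the first successor cannot strictly reverse the ranking of two assignments to the others. But with three equally likely successors, $\mathrm{CVaR}_{2/3}$ ranks $(0,3,0)$ below $(0,2,2)$, and $(3,3,0)$ above $(3,2,2)$.

## III. Discretization of the Constrained Dynamic Program

Fix $0<\Delta\le1$ and put
$$
K=2|S|N/\Delta .
$$

### A. Dynamic programming with discretized costs and reduced updates

For each $k$ and $x$ we construct a list $L_k(x)$ of at most $2N/\Delta$ pairs $(J,R)$. Each pair is the exact cost and risk of a policy, stored as a control together with pointers into the lists at time $k+1$. We start from $L_N(x)=\{(0,0)\}$.

Fix $k<N$, $x$ and $u\in U(x)$. Number the successors of positive probability as $1,\dots,n$. Call the entries of $O_i=L_{k+1}(i)$ the *options* of successor $i$, and regard the sets $O_i$ as disjoint. There are at most $K$ options in all. An option $o\in O_i$ has cost $J_o\in[0,N]$, risk $R_o\in[0,N]$ and probability $p_o=p_i$.

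A *selection* $s$ consists of one option for each successor. Define
$$
J(s)=\sum_{o\in s}p_oJ_o,\qquad \mu_s=\sum_{o\in s}p_o\delta_{R_o}.
$$
A set of selections is an *$\eta$-cover* if, for every selection $s$, it contains an $\hat s$ with
$$
J(\hat s)\le J(s)+\Delta,\qquad \rho(\mu_{\hat s})\le\rho(\mu_s)+\eta .
$$

The update at $(k,x)$ has three steps.

1. For each $u\in U(x)$, construct an $\eta$-cover. Add a selection that takes an option of least risk at every successor.
2. For all these controls and selections, form the pairs $\big(c(x,u)+J(s),\ d(x,u)+\rho(\mu_s)\big)$.
3. For each cell $[j\Delta,(j+1)\Delta)$ containing the cost of some pair, keep one such pair of least risk. The retained pairs form $L_k(x)$.

There are at most $N/\Delta+1\le 2N/\Delta$ occupied cells. The approximate value function is
$$
V_k^\Delta(x,r)=\min\{J:(J,R)\in L_k(x),\ R\le r\}.
$$

### B. Error bound analysis

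The first lemma reduces the problem to constructing covers.

**Lemma III.1.** Let $h=N-k$ and $r\ge\underline R_k(x)$. Then $V_k^\Delta(x,r)$ is the cost of a stored policy of risk at most $r$, and
$$
V_k(x,r)\le V_k^\Delta(x,r)\le V_k(x,r-h\eta)+2h\Delta .
$$

*Proof.* By induction and monotonicity, the added selections ensure that $L_k(x)$ contains a pair of risk $\underline R_k(x)$. This gives the first assertion and the lower bound.

For the upper bound, we show that for every $\pi$ some $(J,R)\in L_k(x)$ satisfies
$$
J\le J_k^\pi(x)+2h\Delta,\qquad R\le R_k^\pi(x)+h\eta .
$$
This is clear for $h=0$. For $h\ge1$, keep the first control of $\pi$, and replace each continuation by the option supplied by the induction hypothesis. The cost increases by at most $2(h-1)\Delta$. By monotonicity and translation invariance, the risk increases by at most $(h-1)\eta$. Passing to the cover adds at most $\Delta$ to the cost and $\eta$ to the risk. Step 3 adds at most $\Delta$ to the cost and nothing to the risk. ∎

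The set of all selections is a $0$-cover. This choice needs no law invariance and is essentially the rounding argument of [4], but its size can be exponential in $|S|$. To do better, assume that $\rho$ has type $m$, and put $D=m(m+1)$. We use three tools.

*Patterns.* Let $E$ be the set of risks of the options. A *pattern* is a partition of $E$ into at most $m$ sets of consecutive elements. There are $K^{O(m)}$ patterns. Each defines a map $\psi:E\to\mathbb R^D$ whose components are $z^l\mathbf 1_I(z)$, for its parts $I$ and $0\le l\le m$, padded with zeros. Put $v_o=p_o\psi(R_o)$ and $v(s)=\sum_{o\in s}v_o$. By Definition II.2, every selection $s$ has a *certifying* pattern, for which
$$
\nu\text{ is a law on }E\ \text{ and }\ \int\psi\,d\nu=v(s)\quad\Longrightarrow\quad\rho(\nu)\le\rho(\mu_s). \tag{2}
$$

*Weights.* As in knapsack rounding [12], put $w_o=\lfloor np_oJ_o/\Delta\rfloor$ and $w(s)=\sum_{o\in s}w_o$. Then $0\le w(s)<K$, and
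$$
w(\hat s)=w(s)\quad\Longrightarrow\quad J(\hat s)\le J(s)+\Delta . \tag{3}
$$
More generally, suppose options carry integer vector labels and real prices. Process the successors in order, keeping one cheapest partial selection for each label sum. This *knapsack recursion* finds a cheapest selection for every attainable label sum. Its work is polynomial in $K$ and the number of possible partial sums.

*Sign vectors.* For fixed $D$, the sign vectors attained by $H\ge2$ affine functions on $\mathbb R^D$ can be listed with work $H^{O(D)}$ [21].

We first allow a small loss in risk. Rounding several additive statistics is a standard device [13], but (2) says nothing about approximately equal moments. We therefore round in a basis of maximal volume (a barycentric spanner [14]) taken from the unknown selection. The rounding error can then be cancelled exactly by adding a small positive measure.

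**Lemma III.2.** A $\Delta$-cover can be constructed with work $K^{O(m^2)}$.

*Proof.* Put $\beta=\Delta/N$. Enumerate all patterns and all sets $B$ of options whose vectors $v_b$ are linearly independent. Then $|B|\le D$. For each choice, retain only the options $o$ for which
$$
v_o=\sum_{b\in B}\gamma_{ob}v_b\qquad\text{with all }|\gamma_{ob}|\le1 .
$$
Label such an option by $w_o$ and the integers $\lfloor n\gamma_{ob}/\beta\rfloor$, $b\in B$. Every coordinate of a partial label sum has absolute value at most $K^2$. Use the knapsack recursion to output one selection for each attainable label sum. The total work is $K^{O(m^2)}$.

Now fix a selection $s$ and a certifying pattern. Choose $B\subseteq s$ so that $(v_b)_{b\in B}$ is a basis of the span of $\{v_o:o\in s\}$ with the largest absolute determinant in that span. By Cramer's rule, every option of $s$ is retained. Hence the output contains an $\hat s$ with the same label sum as $s$. Its cost is controlled by (3). Since each of the $n$ floors loses less than one,
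$$
v(\hat s)-v(s)=\sum_{b\in B}\epsilon_bv_b,\qquad|\epsilon_b|\le\beta .
$$
Define
$$
\omega=\beta\mu_s-\sum_{b\in B}\epsilon_bp_b\delta_{R_b},\qquad
\nu=\frac{\mu_{\hat s}+\omega}{1+\beta}.
$$
Because $B\subseteq s$, the measure $\omega$ is nonnegative. Also,
$$
(1+\beta)\int\psi\,d\nu=v(\hat s)+\beta v(s)-\sum_{b\in B}\epsilon_bv_b=(1+\beta)v(s).
$$
The components of degree zero show that $\nu$ has mass one. Thus (2) gives $\rho(\nu)\le\rho(\mu_s)$. Finally, $\mu_{\hat s}\le(1+\beta)\nu$ and $\rho(\nu)\le N$, so Lemma II.1 yields
$$
\rho(\mu_{\hat s})\le(1+\beta)\rho(\nu)\le\rho(\nu)+\Delta\le\rho(\mu_s)+\Delta. \qquad ∎
$$

The next three lemmas allow no loss in risk. The first separates large from small items, as Frieze and Clarke [15] do. The target moments are unknown, so we enumerate dual multipliers instead.

**Lemma III.3.** A $0$-cover can be constructed with work $(2N/\Delta)^{2DN/\Delta}K^{O(m^2)}$.

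*Proof.* Call successor $i$ *heavy* if $p_i>\Delta/(2DN)$, and *light* otherwise. There are fewer than $2DN/\Delta$ heavy successors. Identify the options with distinct positive integers at most $K$. Fix a pattern. For $0<\varepsilon\le\Delta/(2n)$ and $\theta\in\mathbb R^D$, put
$$
\tilde c_o=p_oJ_o+\varepsilon^o,\qquad T_i(\theta)=\operatorname*{argmin}_{o\in O_i}\,(\tilde c_o-\theta\cdot v_o).
$$
Call $\varepsilon$ *generic* if, for every $\theta$, at most $D$ of the sets $T_i(\theta)$ have more than one element.

If $\varepsilon$ is not generic, some $\theta$ produces ties between $D+1$ pairs $o_j\ne o_j'$, the pairs belonging to distinct successors. For every possible family of such pairs, fix in advance a nontrivial relation $\sum_j\lambda_j(v_{o_j}-v_{o_j'})=0$. The ties imply $\sum_j\lambda_j(\tilde c_{o_j}-\tilde c_{o_j'})=0$. The left side is a nonzero polynomial in $\varepsilon$ of degree at most $K$. Hence at most $K^{2D+3}$ values of $\varepsilon$ are not generic.

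The construction enumerates:

- all patterns, and $\lceil K^{2D+3}\rceil+1$ equally spaced values of $\varepsilon$ in $(0,\Delta/(2n)]$;
- all families $(T_i(\theta))_i$, which are determined by the signs of at most $K^2$ affine functions of $\theta$;
- all choices of options at the heavy successors.

In each case it outputs the selection that, at a light successor $i$, takes the element of $T_i(\theta)$ if there is only one, and an option of least risk in $O_i$ otherwise. The work is as stated.

Fix $s$, a certifying pattern and a generic enumerated $\varepsilon$. Consider the linear program that minimizes $\sum_o\tilde c_o\xi_o$ subject to
$$
\xi\ge0,\qquad\sum_{o\in O_i}\xi_o=1\ \text{ for all } i,\qquad\sum_o\xi_ov_o=v(s),
$$
with $\xi$ fixed to agree with $s$ at the heavy successors. The indicator of $s$ is feasible. Let $\xi$ be optimal. By duality, there is a $\theta$ such that $\xi$ is supported on $T_i(\theta)$ at every light successor. Let $\hat s$ be the output for this $\theta$ and the heavy options of $s$.

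The selection $\hat s$ differs from $\xi$ at no more than $D$ light successors, and there it takes options of least risk. Thus $\mu_{\hat s}$ is obtained from $\nu=\sum_o\xi_op_o\delta_{R_o}$ by moving mass to the left. By (2), $\rho(\mu_{\hat s})\le\rho(\nu)\le\rho(\mu_s)$. Moreover,
$$
J(\hat s)\le\sum_o\xi_op_oJ_o+\frac\Delta2\le J(s)+n\varepsilon+\frac\Delta2\le J(s)+\Delta. \qquad ∎
$$

For quasi-concave measures it is enough to find the vertices of certain polytopes of dimension at most $D$. We list them by the halving method for parametric shortest paths [16], branching on signs as in [18]. Nikolova et al. [17] used such vertex enumeration for stochastic routing.

**Lemma III.4.** If $\rho$ is also quasi-concave, a $0$-cover can be constructed with work $K^{O(m^2\log(2n))}$.

*Proof.* Fix a pattern. Place the successors at the leaves of a binary tree of height $\lceil\log_2n\rceil$. Given $\theta\in\mathbb R^D$, build a table at each node, with one partial selection for each attainable weight. At a leaf, the candidates for an entry are the options of that weight. At an internal node, they are the unions of one entry from each child with the required total weight. Keep the first candidate, in a fixed order, that minimizes $\theta\cdot v$. By induction, each entry minimizes $\theta\cdot v$ among all partial selections at that node with that weight.

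Once the tables below a given height are fixed, those at that height depend only on the signs of at most $K^4$ linear functions of $\theta$. Indeed, there are at most $K$ nodes, $K$ entries per node and $K$ candidates per entry. At every height, branch over all sign vectors of these functions. There are $K^{O(D\log(2n))}$ branches in total, and every $\theta$ is represented by one of them. Output all root entries, over all branches and patterns.

Fix $s$ and a certifying pattern, and let
$$
P=\operatorname{conv}\{v(s'):w(s')=w(s)\}.
$$
Each vertex of $P$ is the unique minimizer over $P$ of some linear function. It therefore equals $v(s_j)$ for an output $s_j$ of weight $w(s)$. Write $v(s)$ as a convex combination $\sum_j\lambda_jv(s_j)$. Quasi-concavity and (2) give
$$
\min_j\rho(\mu_{s_j})\le\rho\Big(\sum_j\lambda_j\mu_{s_j}\Big)\le\rho(\mu_s).
$$
Together with (3), this proves the lemma. ∎

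For CVaR we can enumerate the threshold in (1), an idea familiar from robust combinatorial optimization [19].

**Lemma III.5.** A $0$-cover can be constructed with work $K^{\ell+O(1)}$ for a mixture of $\ell$ CVaRs, and with work $K^{O(1)}$ for an expectile.

*Proof.* By (3), it suffices to output a minimizer of $\rho(\mu_s)$ for each attainable weight $w$.

For a mixture, (1) expresses $\rho(\mu_s)$ as the minimum over $t\in E^\ell$ of a function that is additive over the options of $s$, up to a constant. Run the knapsack recursion for every $t$.

For an expectile and $t\in E$, put $g_t(z)=\tau$ if $z>t$ and $g_t(z)=1-\tau$ otherwise. Output a selection of weight $w$ that minimizes
$$
f_t(s)=\frac{\sum_{o\in s}p_og_t(R_o)R_o}{\sum_{o\in s}p_og_t(R_o)} .
$$
This takes polynomial work by Megiddo's theorem [20]: if linear objectives over a finite set can be minimized with polynomially many additions and comparisons, then ratios of linear objectives with positive denominator can be minimized with polynomial work.

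Let $b$ be the least expectile at weight $w$, and let $t$ be the largest element of $E$ not exceeding $b$. By the equation defining the expectile, $f_t(s)-b$ has the same sign as $\rho(\mu_s)-b$. So the output for this $t$ has expectile $b$. ∎

We can now state the main result.

**Theorem III.6.** Let $\rho$ be law-invariant, coherent and of type $m$. Let $c,d$ take values in $[0,1]$, let $0<\Delta\le1$, and put $K=2|S|N/\Delta$. In each case below, for all $k$, $x$ and $r\ge\underline R_k(x)$, the algorithm supplies a deterministic policy with risk at most $r$ and cost $V_k^\Delta(x,r)$.

**(i)** The uniform bound
$$
0\le V_k^\Delta(x,r)-V_k(x,r)\le2(N-k)\Delta \tag{4}
$$
is achieved with the following work.

| Further assumption on $\rho$ | Work |
|---|---|
| none | $\lvert U\rvert\,(2N/\Delta)^{O(m^2N/\Delta)}\,\lvert S\rvert^{O(m^2)}$ |
| quasi-concave | $\lvert U\rvert\,K^{O(m^2\log(2\lvert S\rvert))}$ |
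| mixture of $\ell$ CVaRs | $\lvert U\rvert\,K^{\ell+O(1)}$ |
| expectile | $\lvert U\rvert\,K^{O(1)}$ |

**(ii)** With no further assumption, work $|U|K^{O(m^2)}$ achieves
$$
V_k(x,r)\le V_k^\Delta(x,r)\le V_k\big(x,r-(N-k)\Delta\big)+2(N-k)\Delta \tag{5}
$$
and
$$
\int_{\underline R_k(x)}^{N-k}\big|V_k^\Delta(x,r)-V_k(x,r)\big|\,dr\le3(N-k)^2\Delta . \tag{6}
$$

*Proof.* The algorithm constructs at most $N|S||U|\le K|U|$ covers. Part (i) follows from Lemma III.1 with $\eta=0$ and Lemmas III.3–III.5. Inequality (5) follows from Lemmas III.1 and III.2.

For (6), put $h=N-k$ and $\bar V(r)=\min\{V_k(x,r),h\}$. On the interval of integration $V_k^\Delta\le h$. So (5) bounds the integrand by $\bar V(r-h\Delta)-\bar V(r)+2h\Delta$. Since $\bar V$ is nonincreasing with values in $[0,h]$, the difference of the first two terms has integral at most $h^2\Delta$. The last term contributes at most $2h^2\Delta$. ∎

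**Remark III.7.** Suppose the data are rational and $\rho$ is a finite maximum of rational CVaR mixtures. The entries at time $k$ then have denominators dividing $Q_0^{O(N-k)}$, where $Q_0$ is the product of the nonzero numerators and denominators in the data and in $\rho$. The work bounds therefore hold in the bit model, up to a polynomial factor.

**Remark III.8.** Part (ii) extends, with larger constants, to the entropic value at risk
$$
\inf_{t>0}\{t\log\mathbb Ee^{Z/t}+t\log(1/\alpha)\},\qquad \alpha\in(0,1),
$$
if exponentials count as operations. For $0\le Z\le N$, the first term lies in $[0,N]$ and is nonincreasing in $t$, and the infimum is at most $N$. Restricting to $t=j\Delta/\log(1/\alpha)$ with $1\le j\le\lceil N/\Delta\rceil$ thus loses at most $\Delta$. Use the maps $\psi(z)=(1,e^{z/t})$ in place of patterns. Then (2) holds with an added $\Delta$, and the proof of Lemma III.2 gives a $2\Delta$-cover with work $K^{O(1)}$.

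## IV. Limits of Numerical Approximation

We now show that the differences between the cases of Theorem III.6 reflect real obstacles. All instances have $N=2$. At the initial state $x_0$, a control with $c=d=0$ leads to the successors, whose controls realize prescribed options $(c,d)$. We describe $d$ before its affine normalization to $[0,1]$.

**Theorem IV.1.** Fix a risk measure of one of the following kinds, both of finite type:

(a) a maximum of finitely many CVaR mixtures, with rational levels and weights, that is not equal to any one of them;

(b) the mean-semideviation with $q=2$ and rational $\kappa\in(0,1]$.

Unless P = NP, no algorithm computes $V_0(x,r)$ for feasible $r$ within additive error $\epsilon$, in time polynomial in the input length and $1/\epsilon$.

*Proof.* We reduce from the following problem. Given integers $a_1,\dots,a_{2n}$ with sum zero and $\bar a=\max_i|a_i|\ge1$, is there a set $T$ with $|T|=n$ and $a(T):=\sum_{i\in T}a_i=0$? This is equal-cardinality Partition after centering and scaling, so it is NP-complete [22]. Put $e_i=\varepsilon a_i/\bar a$, with $\varepsilon>0$ chosen below.

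We use $2n$ successors of equal probability $p=\Theta(1/n)$. Successor $i$ offers $(c,d)=(0,z_i^+)$ or $(1,z_i^-)$, where $z_i^+>z_i^-$. The remaining successors are *fixed*: each has one option, of cost zero. Let $T$ be the set of successors choosing $z_i^+$. We will arrange that, for a rational threshold $r_0$,
$$
\text{if }|T|=n,\text{ the risk is at most } r_0\text{ exactly when }a(T)=0. \tag{7}
$$
The expected cost is $p(2n-|T|)$, and subsets of feasible sets are feasible. So a yes-instance has value at most $np$, and a no-instance has value at least $(n+1)p$. To keep the value finite, add a control at $x_0$ with $c=1$ and sufficiently small $d$. This preserves the gap, so accuracy $p/3$ decides the instance. It remains to arrange (7).

(a) Let $0=\alpha_0<\alpha_1<\dots<\alpha_\ell=1$ include all the levels, and put $\omega_j=\alpha_j-\alpha_{j-1}$. For a law, let $y_j$ be the average of its decreasing quantile function on $(\alpha_{j-1},\alpha_j)$. Then
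$$
\rho=f(y):=\max_{\sigma\in\Sigma}\sigma\cdot y
$$
for a finite set $\Sigma$ of rational probability vectors, one for each mixture.

Take a rational point of the open cone $y_1>\dots>y_\ell$, and a maximizer $\sigma$ there. By the hypothesis and continuity, $\sigma$ is not a maximizer at some other rational point of this cone. Let $y^0$ be the last point on the segment between them at which $\sigma$ is a maximizer. Then $y^0$ is rational and has a second maximizer $\sigma'\ne\sigma$.

Choose $j_1<j_2$ at which $\sigma-\sigma'$ has opposite signs. The restrictions of the nonnegative vectors $\sigma,\sigma'$ to these coordinates are linearly independent. So a rational vector $v$ supported on $\{j_1,j_2\}$ satisfies $\sigma\cdot v=1$ and $\sigma'\cdot v=-1$. Consequently
$$
f(y^0+tv)\ge f(y^0)+|t|\qquad\text{for all }t .
$$
Put $p=\min\{\omega_{j_1},\omega_{j_2}\}/(2n)$ and
$$
z_i^+=y^0_{j_1}+\omega_{j_1}v_{j_1}e_i,\qquad z_i^-=y^0_{j_2}-\omega_{j_2}v_{j_2}e_i .
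$$
The fixed successors put mass $\omega_j$ at $y_j^0$, reduced by $np$ for $j\in\{j_1,j_2\}$. Choose the constant $\varepsilon$ so small that the clusters of values near the $y_j^0$ keep their order. If $|T|=n$, then $\sum_ie_i=0$ shows that the vector of quantile averages is $y^0+p\,e(T)v$. Thus (7) holds with $r_0=f(y^0)$.

(b) Choose $A=(j^2-1)/(2j)>2/\kappa^2$ with $j$ a positive integer. Then $\lambda=\frac12\sqrt{A^2+1}$ is rational. Put
$$
\gamma=\frac\lambda\kappa-\frac{A+1}4,\qquad
\beta=2\gamma+\frac12-\frac1{\kappa^2}\ \ge\ \frac A2-\frac1{\kappa^2}>0 .
$$
Take $p=1/(4n)$ and
$$
z_i^+=1-\gamma e_i-\tfrac12\gamma^2e_i^2,\qquad z_i^-=z_i^+-2-e_i .
$$
Two fixed successors, each of probability $\frac14$, have risks $A$ and $-A+\frac{\gamma^2}{2n}\sum_ie_i^2$.

Let $|T|=n$. The mean of the resulting variable $Z$ is exactly $y=e(T)/(4n)$, and $|y|\le\varepsilon/4$. With constants depending only on $\kappa$ and $A$,
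$$
p\sum_{i\in T}z_i^+=\tfrac14-\gamma y+O(\varepsilon^2),\qquad
p\sum_{i\in T}(z_i^+)^2=\tfrac14-2\gamma y+O(\varepsilon^3).
$$
For small $\varepsilon$, the values above the mean are $A$ and the $z_i^+$ with $i\in T$. Hence
$$
\begin{aligned}
\mathbb E(Z-y)_+^2&=\lambda^2-\Big(\frac{A+1}2+2\gamma\Big)y+\Big(2\gamma+\frac12\Big)y^2+O(\varepsilon^3)\\
&=(\lambda-y/\kappa)^2+\beta y^2+O(\varepsilon^3),
\end{aligned}
$$
and therefore
$$
\rho(Z)=\kappa\lambda+\frac{\kappa\beta}{2\lambda}y^2+O(\varepsilon^3).
$$
If $a(T)\ne0$, then $|y|\ge y_0:=\varepsilon/(4n\bar a)$. Take $\varepsilon=\varepsilon_0/(n\bar a)^2$, so that $\varepsilon^3=16\varepsilon_0y_0^2$. For a small rational constant $\varepsilon_0$, (7) holds with $r_0=\kappa\lambda+\kappa\beta y_0^2/(4\lambda)$. ∎

Assume P ≠ NP. By Theorem III.6, Remark III.7 and part (a), a finite maximum of rational CVaR mixtures admits the uniform bound (4) in polynomial time if and only if it equals one of the mixtures. By part (b), for the risk measure used in [1], the dependence on $1/\Delta$ in the first row of the table cannot be made polynomial.

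Finally, the finite type assumption cannot be dropped from (5).

**Theorem IV.2.** Consider the law-invariant coherent measure
$$
\rho(Z)=\sup_{1/2\le\alpha\le1}\frac{\alpha\operatorname{ess\,sup}Z+\mathrm{CVaR}_\alpha(Z)}{1+\alpha}.
$$
Unless P = NP, no algorithm computes a number between $V_0(x,r)$ and $V_0(x,r-\epsilon)+\epsilon$ in time polynomial in the input length and $1/\epsilon$.

*Proof.* It is NP-complete to decide whether positive integers $b_1,\dots,b_{3\ell}$, given in unary and summing to $\ell B$, can be split into $\ell$ groups of sum $B$ (3-Partition [22]). Put $\zeta=1/(\ell B)$ and note that $B\ge3$.

Fixed successors put mass $\frac18$ at risk $1$ and mass $\frac38$ at risk $-1$. Successor $i$ has probability $b_i\zeta/2$. For each $y\in\{(2j-1)/(2\ell):1\le j\le\ell\}$, it offers
$$
d=-1-y,\qquad c=\frac1\ell\sum_{j=1}^{\ell-1}\min\{y,j/\ell\}.
$$
Let $Y$ be the chosen $y$, conditional on reaching a successor that is not fixed. Let $L(s)$ be the integral over $[0,s]$ of the increasing quantile function of $Y$. For $\alpha=(1+s)/2$ we have $\alpha\,\mathrm{CVaR}_\alpha=-\frac14-\frac s2-\frac12L(s)$. Hence the risk is
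$$
\sup_{0\le s\le1}\frac{s^2/2-L(s)}{2\alpha(1+\alpha)}. \tag{8}
$$
Put $G(t)=\mathbb E\min\{Y,t\}-t+t^2/2$. The expected cost is
$$
C+\frac1{2\ell}\sum_{j=1}^{\ell-1}G(j/\ell),
$$
where the rational number $C$ depends only on $\ell$. With $s=\mathbb P(Y\le t)$, we also have
$$
G(t)=L(s)-\tfrac12s^2+\tfrac12(s-t)^2. \tag{9}
$$

In a yes-instance, $Y$ can be made uniform on its $\ell$ values. Then $L(s)\ge s^2/2$, with equality at every $s=j/\ell$. By (8) and (9), $V_0(x_0,0)\le C$.

In a no-instance, put $r=\zeta^2/(16\ell)$ and consider a policy of risk at most $r$. By (8) and (9), $G\ge-4r$ everywhere. For some $1\le j<\ell$, the number $e=j/\ell-\mathbb P(Y\le j/\ell)$ is a nonzero multiple of $\zeta$. For $|t|\le1/(2\ell)$,
$$
G(j/\ell+t)=G(j/\ell)+et+t^2/2 .
$$
Taking $t=-\zeta\operatorname{sign}e$ gives $G(j/\ell)\ge\zeta^2/2-4r$. Thus
$$
V_0(x_0,r)\ge C+\frac{\zeta^2}{4\ell}-2r=C+2r .
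$$
Normalizing $d$ from $[-2,1]$ to $[0,1]$ divides differences of thresholds by three. So $\epsilon=r/3$, whose inverse is polynomial in the input length, separates the two cases. ∎

## V. Conclusion

For law-invariant coherent risk measures of finite type, a uniform cost grid gives exactly feasible policies and an error linear in the step size, without enumerating exponentially many updates in the number of states. Polynomial work always suffices for the $L^1$ bound. For the uniform bound it suffices for fixed finite CVaR mixtures and expectiles, but not for the second-order mean-semideviation unless P = NP.

Two questions remain open. One is whether the uniform bound can be obtained with polynomial work for the higher-moment measures. The other is the complexity of the problem for spectral risk measures with a continuous spectrum.
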